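# Frank–Wolfe Boosting of Residual-like Networks Need Not Converge: Sharp Bounds and Prescribed Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

ResFGB-FW (Nitanda and Suzuki, 2020) grows a residual-like network by Frank–Wolfe steps, with error bounds that improve as layers are added. We ask whether these guarantees can be strengthened to convergence, or to vanishing error on separable data. For binary classification with exact weak learners, neither is possible.

Let $\lambda$ be the norm budget of the feedback branch and $\gamma$ the margin. We prove that the predictor eventually oscillates by $O(\lambda^2)$ and the risk by $O(\lambda^4)$. The limiting training error is at most $p(\gamma)+O(\lambda^2)$ for an explicit function $p$. Both oscillation exponents and the value $p(\gamma)$ are optimal.

For the clipped ReLU, small $\lambda$ and a small initial learning rate, we construct distributions that satisfy every hypothesis of Nitanda and Suzuki's main result. On these distributions, the rescaled risk and the test error follow prescribed continuous periodic curves in log-depth, to any accuracy. The error curve need only lie in $[0,p(\gamma)]$. The same construction approximately simulates any autonomous scalar differential equation of any order on a bounded region.

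## 1 Introduction

Boosting offers a way to train a deep residual network one block at a time (Huang et al., 2018; Nitanda and Suzuki, 2018). The method ResFGB-FW of Nitanda and Suzuki (2020), hereafter NS, needs no weak learning condition. Each block has an *input branch*, which reads the data, and a *feedback branch*, which reads the current features. Under a margin condition, NS show that the risk at depth $T$ exceeds that of the best shallow model by at most $O(1/T)$. When the feedback branch is small, they also obtain a test error bound that decreases in $T$.

These results suggest that the network settles down as it grows. Indeed, the objective is strictly convex in the training logits, the learning rates vanish, and each block is a contraction. Without feedback, the logits do converge. However, the guarantees are one-sided, and the error bound retains a term of at least $2e^{-\gamma}$.

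We show that arbitrarily weak feedback can keep the network moving forever, and we determine how large this motion can be. The cause is that the feedback branch must choose between two ReLU units. By switching between them it enforces a constraint, and the force that does so is not perpendicular to the constraint. Suitable data turn this force into an arbitrary control input.

**Contributions**

All results concern two classes, a fixed last layer and exactly solved subproblems.

- We bound the limiting oscillation of the predictor by $O(\lambda^2)$ and that of the risk by $O(\lambda^4)$. We bound the limiting training error by $p(\gamma)+O(\lambda^2)$, where $p(\gamma)\sim 2e^{-\gamma-1}/\gamma$ for large $\gamma$ (Theorem 1).
- For the clipped ReLU, small $\lambda$ and small learning rates, we approximately realize any pair of continuous periodic curves as the rescaled risk and the test error, provided the error stays in $[0,p(\gamma)]$ (Theorem 2). In particular, the test error can alternate forever between $0$ and more than $99\%$.
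- Under the same restrictions, the method can execute an approximate Euler scheme for any equation $z^{(k)}=F(z,\dots,z^{(k-1)})$ with continuous $F$ (Theorem 3).

**Related Work**

Analyses of residual boosting, including Zozoulenko et al. (2025), provide upper bounds. We know of no earlier non-convergence result for ResFGB-FW. The closest work is Bolte et al. (2022), who show that Frank–Wolfe iterates can fail to converge when the minimizer is not unique. Their objective values still converge. Likewise, the example weights of AdaBoost can cycle while its loss decreases (Rudin et al., 2004). In our examples the risk itself has no limit.

Prescribed curves and simulation results are known for GMRES (Greenbaum et al., 1996), linear regression (Chen et al., 2021) and learning in games (Andrade et al., 2021). Our statements are modeled on these. The construction uses the equivalent-control idea from sliding mode theory (Utkin, 1992), and the upper bound perturbs the usual Frank–Wolfe argument (Jaggi, 2013). Long and Servedio (2010) and Ben-David et al. (2012) show that convex surrogates can have large classification error. Our function $p(\gamma)$ quantifies a related effect on noiseless data.

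## 2 Preliminary

### 2.1 Problem setting

Labels are $y\in\{\pm1\}$, the data distribution is $\nu$, and the empirical distribution is $\nu_n$. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $L_2(\nu_n)$, and $\langle\cdot,\cdot\rangle_\nu$ for the inner product of $L_2(\nu)$.

The last layer, or *head*, has columns $\overline w_+,\overline w_-$. Put $v=\overline w_+-\overline w_-$ and $B=\|v\|_2$. A feature extractor $\phi$ has logit $f=v^\top\phi$. Its risk and negative functional gradient are

$$\mathcal L_n(f)=\mathbb E_{\nu_n}\log(1+e^{-yf}),\qquad \rho(f)=\frac{y}{1+e^{yf}}.$$

The population risk is $\mathcal L$. Let $W(z)=e^z/(1+e^z)^2$, so that $\partial\rho/\partial f=-W(f)$.

### 2.2 The error level

The function $\omega(z)=z-1-e^{-z}$ is increasing. For $\gamma>0$, define $m=m(\gamma)$ and $p(\gamma)$ by

$$\omega(m)=\gamma,\qquad p(\gamma)=\frac{2}{2+\gamma e^{m}}.$$

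Differentiation shows that $(z-\gamma)/(1+e^z)$ is largest at $z=m$, where it equals $e^{-m}$. Moreover,

$$(1-p)e^{-m}-p\gamma/2=(e^{-m}+\gamma/2)\,(p(\gamma)-p)\qquad\text{for all }p. \tag{1}$$

We have $p(\gamma)\to1$ as $\gamma\to0$, and $p(\gamma)\sim2e^{-\gamma-1}/\gamma$ as $\gamma\to\infty$.

## 3 Brief Review of ResFGB-FW

The method starts from $\phi_0(x)=x$. It fits the head by linear logistic regression under $\|\overline w_\pm\|_1\le\Lambda_w$ and then freezes it. Branch $i\in\{1,2\}$ uses embeddings $e_i(z)=\sum_jF_j\sigma(g_j^\top z)$ with $\sum_j\|F_j\|_2\le\Lambda_i^F$ and $\|g_j\|_1\le\Lambda_i^G$.

Write $\rho_t=\rho(f_t)$. For two classes, the subproblems (6) of NS maximize the Euclidean norms of

$$\bar e_1=\mathbb E_{\nu_n}[\rho_t\,e_1(x)]\qquad\text{and}\qquad\bar e_2=\mathbb E_{\nu_n}[\rho_t\,e_2(\phi_t)].$$

The update is

$$\phi_{t+1}=(1-\eta_t)\phi_t+\eta_t\,v\,\frac{\bar e_1^\top e_1(x)+\bar e_2^\top e_2(\phi_t)}{B\|\bar e_1\|_2},\qquad \eta_t=\frac2{t+t_0}. \tag{2}$$

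The logits available to the two branches form the sets

$$\mathcal H=\operatorname{conv}\{\pm B\sigma(g^\top x):\|g\|_1\le\Lambda_1^G\},\qquad \mathcal H_t=\operatorname{conv}\{\pm B\sigma(g^\top\phi_t):\|g\|_1\le\Lambda_2^G\}.$$

**Assumption 1.** *The activation is 1-Lipschitz with $|\sigma|\le1$. The budgets are $\Lambda_1^F=\Lambda_2^G=1$ and $\Lambda_2^F=\lambda\in[0,1]$, and $t_0\ge2$. Both subproblems are solved exactly, with ties broken arbitrarily. Some $h\in\mathcal H$ has $y_ih(x_i)\ge\gamma>0$ on every training example.*

**Lemma 1.** *Under Assumption 1, let $\alpha_t=\max_{h\in\mathcal H}\langle\rho_t,h\rangle_n$ and $\alpha_t'=\max_{\psi\in\mathcal H_t}\langle\rho_t,\psi\rangle_n$. For some maximizers $H_t$ and $\psi_t$,*

$$f_{t+1}=(1-\eta_t)f_t+\eta_t(H_t+\beta_t\psi_t),\qquad\beta_t=\lambda^2\alpha_t'/\alpha_t. \tag{3}$$

*Proof.* The margin gives $\alpha_t\ge\gamma\,\mathbb E_{\nu_n}|\rho_t|>0$. By the triangle inequality, $\|\bar e_1\|_2\le\alpha_t/B$, and one neuron attains this value. Equality requires that the whole budget be spent on maximizing neurons whose signed vectors $F_j$ point in one direction. Hence $\bar e_1^\top e_1=\alpha_tH_t/B^2$. In the same way, $\bar e_2^\top e_2=\lambda^2\alpha'_t\psi_t/B^2$. Substitute these into (2). ∎

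**Remark.** Condition (A3) of NS implies our margin condition with $\gamma=\gamma_n$. Conversely, suppose that Assumption 1 holds, the inputs are bounded and $\overline w_\pm=\pm v/2$. Then their (A1) holds with $K=1$ and $\Sigma_{\overline w}=B/\sqrt2$. Their (A2) holds by exactness, and (A3) holds with $\gamma_n=\gamma/3$ and $M_n=\gamma/6$. Thus every hypothesis of their Corollary 1 holds once $\lambda\le\gamma/(24B)$.

For any sequence $(z_t)$ we write $\dot z_t=(z_{t+1}-z_t)/\eta_t$.

## 4 A Programmable Family of Distributions

Let $M=\operatorname{diag}(2,\dots,k+1)$ and $a=(1,\dots,1)^\top\in\mathbb R^k$. We build data on which (3) follows the control system

$$\zeta'=-M\zeta+a\,G(\zeta). \tag{4}$$

The construction takes the following inputs:

- a margin $\gamma>0$ and a mass $p\in(0,p(\gamma))$;
- a radius $R$ and a starting point $\zeta^\circ\in\mathbb R^k$ with $|\zeta^\circ|<R$;
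- continuous functions $G:\mathbb R^k\to\mathbb R$ and $G_1,\dots,G_Q:\mathbb R^k\to[-1,1]$.

Take a small $\tau>0$ and any $\lambda\in(0,\tau]$. Let $b\in(0,1/2)$ solve $4b(1-b)=\lambda^2$, and put $\varepsilon=c_*b$. The constant $c_*$ is chosen in (5) and does not depend on $\tau$ or $\lambda$.

### 4.1 Points

There are three kinds of points, with equal masses within each kind. We assign to each point a reference logit $f^*$ and a number $U$. Points come in pairs with opposite labels and the same values of $yf^*$ and $U$.

| Kind | Pairs | Total mass | $yf^*$ | $U$ |
|---|---|---|---|---|
| anchors | $1$ | $1-p-\tau$ | $m$ | $(1-b)m$ |
| probes | $2k$ | $\tau$ | $m$ on $k$ pairs, $m/2$ on the rest | $2(1-b)m$ |
| readouts | $Q$ | $p$ | $0$ | $\lambda^6$ |

Let $I$ be the set of probes. Equip $\mathbb R^I$ with the inner product

$$(\xi,\xi')=\frac1{4k}\sum_{i\in I}W(f_i^*)\,\xi_i\xi_i'$$

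and its norm $|\cdot|$. With $\rho^*=\rho(f^*)$, define three vectors coordinatewise:

$$\tilde\rho_i=\rho_i^*/W(f_i^*),\qquad u_i=|f_i^*|-2m,\qquad w_i=\omega(|f_i^*|)-2\gamma .$$

By the pairing, $\tilde\rho$ is orthogonal to $u$ and $w$. The entries of $u$ are $-m$ and $-3m/2$. The corresponding entries of $w$ are $-\gamma$ and a number smaller than $-3\gamma/2$, because $\omega(m/2)<\gamma/2$. Therefore **$(u,w)>0$, and $u$ is not parallel to $w$**. The feedback branch will hold $(w,\xi)$ near zero by pushing along $u$, where $\xi$ is the rescaled displacement of the probe logits.

Choose a $k$-dimensional subspace $Z\perp\{\tilde\rho,w\}$ that contains the component of $u$ orthogonal to $w$. Identify $Z$ isometrically with $\mathbb R^k$ so that this component is a multiple of $a$. With $P_Z$ the orthogonal projection, define

$$\mathcal P\xi=P_Z\Big(\xi-\frac{(w,\xi)}{(w,u)}\,u\Big).$$

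This map is the identity on $Z$, annihilates $u$, and sends $w$ to a nonzero multiple of $a$. Let $w_0$ be the multiple of $w$ with $\mathcal Pw_0=a$. Fix $c_*>0$ so that

$$(w,u)/c_*>1+\max_{|\zeta|\le R}|G(\zeta)\,(w,w_0)|. \tag{5}$$

### 4.2 Features

Let $\{\zeta^j\}$ be a finite $\sqrt\tau$-net of the ball $|\zeta|\le R$, contained in that ball. Put

$$\Psi(\zeta)=\tfrac12(\zeta,M\zeta-\zeta),\qquad g^j=\zeta^j-M\zeta^j+G(\zeta^j)w_0.$$

Define functions on the points by

$$h_j=(1-b)f^*+\begin{cases}0&\text{on the anchors},\\ \varepsilon g^j-\varepsilon^2\Psi(\zeta^j)\,\tilde\rho/|\tilde\rho|^2&\text{on the probes},\\ \lambda^6\,y\,G_q(\zeta^j)&\text{on readout pair }q.\end{cases}$$

Let $f^\circ$ equal $f^*+\mu^\circ$ on the anchors, $f^*+\varepsilon\zeta^\circ+2\mu^\circ$ on the probes, and $0$ on the readouts. Choose the scalar $\mu^\circ$ so that $\langle\rho(f^\circ),U\rangle_\nu=0$. This expression is $O(\tau\varepsilon)$ at $\mu^\circ=0$, and its derivative is negative and bounded away from zero nearby. Hence a root $\mu^\circ=O(\tau\varepsilon)$ exists.

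Set $B=4m$ and $\kappa=2-C_1\tau$, with $C_1$ a large constant. The coordinates of the input $x$ are the following *columns*, each divided by $\kappa B$:

$$X_0=\kappa f^\circ,\qquad X_j^\pm=U\pm h_j,\qquad Y_\pm=2\gamma\,\mathbf 1\{y=\pm1\}.$$

Use the clipped ReLU $\sigma(z)=\min\{\max\{z,0\},1\}$, with $\Lambda_1^G=\kappa$ and $\Lambda_w=B/2$. The remaining budgets are those of Assumption 1. We call the distribution together with these settings an *instance*. Its dimension and number of points do not depend on $\lambda$.

**Definition 1.** *A run on an instance is admissible if the head is pre-trained, the subproblems are solved exactly, $t_0\ge2\lambda^{-6}$, and $\nu_n$ is supported on the points of $\nu$ with $\|\nu_n-\nu\|_1\le\lambda^6$.*

By Chebyshev's inequality, an i.i.d. sample meets the last condition with probability $1-O(\lambda^{-12}/n)$.

**Proposition 1 (Simulation).** *Let $\delta>0$. If $\tau$ is small enough, then for every $\lambda\in(0,\tau]$, every admissible run satisfies Assumption 1 with margin $\gamma$ and all hypotheses of Corollary 1 of NS. Moreover, there are a time $t_1$ and a fixed affine image $\zeta_t\in\mathbb R^k$ of $f_t$ with the following properties.*

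*(a) We have $|\zeta_{t_1}-\zeta^\circ|\le\delta$. From time $t_1$ until $|\zeta_t|$ first exceeds $R$,*

$$|\dot\zeta_t+M\zeta_t-aG(\zeta_t)|\le\delta.$$

*If $|\zeta_t|$ never exceeds $R$, then the following also hold for all large $t$.*

*(b) The sequence $\ell_t=(\mathcal L(f^*)-\mathcal L(f_t))/(\tau\varepsilon^2)$ satisfies $|\dot\ell_t+\ell_t-\tfrac12(\zeta_t,M\zeta_t)|\le\delta$.*

*(c) At either point of readout pair $q$, the number $yf_t/\lambda^6$ is within $\delta$ of a sequence $z_t$ with $|\dot z_t+z_t-G_q(\zeta_t)|\le\delta$. At anchors and probes, $yf_t\ge1/3$.*

## 5 Convergence Analyses

We first bound the possible motion and then show that the bounds are attained. The proofs are in the appendix. Define

$$\operatorname{osc}(f)=\limsup_{t,t'\to\infty}\|f_t-f_{t'}\|_n,\qquad\operatorname{osc}(\mathcal L_n)=\limsup_t\mathcal L_n(f_t)-\liminf_t\mathcal L_n(f_t).$$

**Theorem 1 (Upper bounds).** *Under Assumption 1, there is a constant $C$ depending only on $B$ and $\gamma$ such that*

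$$\operatorname{osc}(f)\le C\lambda^2,\qquad\operatorname{osc}(\mathcal L_n)\le C\lambda^2\operatorname{osc}(f),\qquad\limsup_t\,\nu_n(yf_t\le0)\le p(\gamma)+C\lambda^2.$$

**Theorem 2 (Main result).** *Let $\gamma,P,\delta>0$. Let $r:\mathbb R\to\mathbb R$ and $E:\mathbb R\to[0,p(\gamma)]$ be continuous and $P$-periodic. There are $c_0,\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$, there are an instance and numbers $\bar L$ and $\vartheta>0$ with the following property.*

*Every admissible run satisfies Assumption 1 with margin $\gamma$ and all hypotheses of Corollary 1 of NS. It has phases $\theta_t$ such that, for all large $t$, we have $|\dot\theta_t-1|\le\delta$ and*

$$\Big|\frac{\mathcal L_n(f_t)-\bar L}{c_0\lambda^4}-r(\theta_t)\Big|\le\delta,$$

$$E(\theta_t)-\delta\le\nu(yf_t<-\vartheta)\le\nu(yf_t\le\vartheta)\le E(\theta_t)+\delta.$$

*In addition, $\nu(yf_t\le\vartheta)=0$ at all large $t$ with $E(\theta_t)=0$.*

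Since $\sum_{s<t}\eta_s\sim2\log t$, the phase advances proportionally to log-depth, up to a factor $1\pm\delta$. The threshold $\vartheta$ is small, of order $\lambda^6$, but it does not shrink with $t$. Thus the changes in error are not caused by logits that converge to zero.

**Corollary 1 (Sharpness).** *For every $\gamma>0$, the orders $\lambda^2$ and $\lambda^4$ of the two oscillations and the constant $p(\gamma)$ in Theorem 1 are optimal. For small $\gamma$, there are instances on which every admissible run has test error $0$ at infinitely many depths and test error above $0.99$ at infinitely many depths.*

*Proof.* A nonconstant $r$ and a small $\delta$ give $\operatorname{osc}(\mathcal L_n)\ge c\lambda^4$. The second inequality of Theorem 1 then gives $\operatorname{osc}(f)\ge c'\lambda^2$. The choice $E\equiv p(\gamma)$ gives the claim about $p(\gamma)$, since training and test errors differ by at most $\lambda^6$. For the last claim, choose $\gamma$ with $p(\gamma)>0.99$. Let $E$ equal $0$ on one interval and $p(\gamma)$ on another. ∎

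**Remark.** These examples are consistent with the bounds of NS, whose error bound exceeds one for small $\gamma$. They show that, under the same hypotheses, no test error bound in terms of the margin $\gamma$ can fall below $p(\gamma)$ as $n,T\to\infty$. They also show that adding layers can destroy a perfect classifier infinitely often.

The construction is not limited to periodic motion.

**Theorem 3 (Differential equations).** *Let $F:\mathbb R^k\to\mathbb R$ be continuous, and let $V(\mathbf z)=(z_2,\dots,z_k,F(\mathbf z))$. Fix $\gamma,\delta>0$ and $|\mathbf z^\circ|<R$. For every small $\lambda>0$ there is an instance whose admissible runs satisfy the same hypotheses as in Theorem 2 and have the following property. A fixed affine image $\mathbf z_t$ of $f_t$ is within $\delta$ of $\mathbf z^\circ$ at some time. From then until it leaves the ball of radius $R$,*

$$|\mathbf z_{t+1}-\mathbf z_t-\eta_tV(\mathbf z_t)|\le\delta\eta_t.$$

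## 6 Conclusion

With exact weak learners and two classes, ResFGB-FW settles to within $O(\lambda^2)$ in prediction and $O(\lambda^4)$ in risk, and in general no further. Its worst-case limiting training error tends to $p(\gamma)$ as $\lambda\to0$ at the head norm used in our examples. Below this level, its error can approximate any continuous periodic curve.

The examples are adversarial, depend on $\lambda$, and use a large $t_0$. We have not treated $t_0=2$ or smooth activations in the lower bounds, nor the variant that retrains the head.

## Appendix

We repeatedly use one consequence of $\sum_t\eta_t=\infty$: if $\dot z_t\le-z_t+c$ for all large $t$, then $\limsup_t z_t\le c$. We write $\Pi_t=\prod_{s<t}(1-\eta_s)$, which decreases to zero.

### A Proof of Theorem 1

Constants here depend only on $B$ and $\gamma$. We have $\alpha_t'\le B\,\mathbb E_{\nu_n}|\rho_t|$ and $\alpha_t\ge\gamma\,\mathbb E_{\nu_n}|\rho_t|$, so $\beta_t\le\lambda^2B/\gamma$. Thus the compact convex sets $\mathcal C_t=\mathcal H+\beta_t\mathcal H_t$ are uniformly bounded. By (3), $|f_t|\le C$ for large $t$, and hence $\alpha_t\ge1/C$. By (2),

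$$\phi_t=vf_t/B^2+\Pi_tx^\perp,$$

where $x^\perp$ is the component of $x$ orthogonal to $v$.

Fix $\Delta>\operatorname{osc}(f)$. For $T$ large and all $t\ge T$, both $\|f_t-f_T\|_n$ and the Hausdorff distance between $\mathcal H_t$ and $\mathcal H_T$ in $\|\cdot\|_n$ are at most $\Delta$. Hence $\alpha_t$ and $\alpha_t'$ vary by at most $C\Delta$, and $|\beta_t-\beta_T|\le C\lambda^2\Delta$. It follows that $\mathcal C_t$ is within Hausdorff distance $\Delta_1=C\lambda^2\Delta$ of $\mathcal C_T$.

**Oscillation.** By Lemma 1, $H_t+\beta_t\psi_t$ attains $\operatorname{gap}_t=\max_{h\in\mathcal C_t}\langle\rho_t,h-f_t\rangle_n$. Smoothness gives

$$\mathcal L_n(f_{t+1})\le\mathcal L_n(f_t)-\eta_t\operatorname{gap}_t+C\eta_t^2. \tag{6}$$

Let $\hat f$ minimize $\mathcal L_n$ on $\mathcal C_T$. Convexity and $\|\rho_t\|_n\le1$ give $\operatorname{gap}_t\ge\mathcal L_n(f_t)-\mathcal L_n(\hat f)-\Delta_1$. From (6) and (3), respectively,

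$$\limsup_t\mathcal L_n(f_t)\le\mathcal L_n(\hat f)+\Delta_1,\qquad\limsup_t\operatorname{dist}(f_t,\mathcal C_T)\le\Delta_1.$$

The risk is strongly convex on bounded logits. Together with the optimality of $\hat f$, this gives

$$\mathcal L_n(f_t)\ge\mathcal L_n(\hat f)-\operatorname{dist}(f_t,\mathcal C_T)+\|f_t-\hat f\|_n^2/C.$$

Therefore $\operatorname{osc}(\mathcal L_n)\le2\Delta_1$ and $\operatorname{osc}(f)^2\le C\Delta_1$. Letting $\Delta\downarrow\operatorname{osc}(f)$ proves the first two claims.

**Error.** Since $\mathcal L_n\ge0$, inequality (6) forces $\liminf_t\operatorname{gap}_t\le0$. Also $|\operatorname{gap}_t-\operatorname{gap}_T|\le C\Delta$ for $t\ge T$. Hence $\limsup_t\operatorname{gap}_t\le C\lambda^2$.

Let $p_t$ be the training error. The function $(\gamma-z)/(1+e^z)$ is at least $\gamma/2$ for $z\le0$ and at least $-e^{-m}$ everywhere. Since $\mathcal C_t$ contains a function with margin $\gamma$,

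$$\operatorname{gap}_t\ge\mathbb E_{\nu_n}\frac{\gamma-yf_t}{1+e^{yf_t}}\ge p_t\gamma/2-(1-p_t)e^{-m}.$$

Identity (1) completes the proof. ∎

### B Proof of Proposition 1

Implicit constants may depend on the inputs listed in Section 4, but not on $\tau$, $\lambda$, $t$ or the run. Recall that $\varepsilon\asymp b\asymp\lambda^2\le\tau^2$ and $\eta_t\le\lambda^6=O(\tau^2\varepsilon^2)$. Replacing $\nu_n$ by $\nu$ changes the expectation of a bounded function by $O(\lambda^6)$. We often omit the index $t$.

Put $d_t=f_t-f^*$ and $C_0=1+\max\{\|\zeta\|_\infty:\zeta\in Z,\ |\zeta|\le R\}$, where $\|\cdot\|_\infty$ is the maximum over points. We prove by induction that

$$\|d_t\|_\infty\le C_0\varepsilon \tag{7}$$

until $|\zeta_t|$ exceeds $R$. Step 1 gives (7) at time zero. Steps 2–4 assume it up to the current time and extend it by one step.

For small $\tau$, the columns $X_j^\pm$ are nonnegative. All columns are bounded by $B$, and so is $f_t$ under (7). Thus the upper clipping of $\sigma$ is never active.

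Let $A=\langle\rho^*,f^*\rangle_\nu$. By the pairing and (1),

$$\langle\rho^*,U\rangle_\nu=0,\qquad A-\gamma\,\mathbb E_\nu|\rho^*|=A_0+O(\tau),\qquad A_0:=(1-p)e^{-m}-p\gamma/2>0. \tag{8}$$

**Step 1: the head and the margin.** At $f^\circ$, the correlation $\langle\rho(f^\circ),X_0\rangle_n$ is $\kappa A+O(\lambda^2)$. By (8), every other column has absolute correlation at most $A+O(\lambda^2)$.

The vector $v$ ranges over the $\ell_1$-ball of radius $B$. By convexity, the unique minimizer therefore puts weight $B$ on the coordinate of $X_0$. This forces $\overline w_\pm=\pm v/2$ and $f_0=f^\circ$.

The function $(Y_+-Y_-)/2=\gamma y$ lies in $\mathcal H$. Thus Assumption 1 holds, and the remark in Section 3 gives the hypotheses of NS.

**Step 2: the weak learners.** For a set $N$ of negatively labeled points, define

$$J_N(X)=\mathbb E_{\nu_n}[\rho_tX_+;\,y=1]+\mathbb E_{\nu_n}[\rho_tX;\,N],\qquad X_+=\max\{X,0\}.$$

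For any functions $X^{(l)}$ and coefficients $g_l$,

$$\Big\langle\rho_t,\Big(\sum_lg_lX^{(l)}\Big)_+\Big\rangle_n\le\sum_l|g_l|\,J_N\big(\operatorname{sign}(g_l)X^{(l)}\big). \tag{9}$$

To see this, use subadditivity of $z\mapsto z_+$ on positive points, $z_+\ge z$ on $N$, and $z_+\ge0$ elsewhere. We treat neurons with a plus sign. Exchanging the labels gives the corresponding statements for a minus sign.

*Input branch.* Let $N$ contain all negative points except the anchor. The column $X_j^+$ vanishes at the negative anchor, and $X_j^-$ vanishes at the positive anchor. We obtain:

- $J_N(X_j^+)=\langle\rho_t,X_j^+\rangle_n=A+O(\lambda^2)$;
- $J_N(X_j^-)$, $J_N(-X_j^\pm)$ and $J_N(-X_0)$ are $O(\tau)$;
- $J_N(\pm Y_+)$ and $J_N(\pm Y_-)$ are at most $A-A_0+O(\tau)$;
- $J_N(X_0)=\kappa(A/2+O(\tau))\le A-\tau$, if $C_1$ is large enough.

By (9), a maximizing neuron with a plus sign is a convex combination of the functions $U+h_j$. One with a minus sign is a convex combination of the functions $-U+h_j$. All these functions lie in $\mathcal H$, so

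$$H_t=s_1U+\bar h,\qquad s_1\in[-1,1]. \tag{10}$$

Here $s_1=\operatorname{sign}\langle\rho_t,U\rangle_n$ unless that correlation is zero. The function $\bar h$ is a convex combination of those $h_j$ that maximize $\langle\rho_t,h_j\rangle_n$. Let $\bar g$ be the same combination of the $g^j$.

*Feedback branch.* By (2), the coordinates of $B\phi_t$ are $f_t$ and the functions $\Pi_tX/\kappa$ for columns $X\ne X_0$. Now let $N$ consist of the negative points at which $f_t>0$; these are all readouts. Then

$$J_N(f_t)=\langle\rho_t,(f_t)_+\rangle_n=A/2+O(\lambda^2),\qquad J_N(-f_t)=O(\lambda^2).$$

With either sign, the coordinates coming from $X_j^\pm$ have $J_N\le\Pi_t(A/2+O(\tau))$. Those coming from $Y_\pm$ have $J_N\le A/2-A_0/3$. Inequality (9) now has two consequences.

First, a maximizing neuron always has total weight $O(\tau)$ on the coordinates from $Y_\pm$. Hence $\psi_t=O(\tau)$ on the readouts.

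Second, let $t_1$ be the first time with $\Pi_t\le1-C_2\tau$, for a large constant $C_2$. Then $\sum_{t<t_1}\eta_t=O(\tau)$. For $t\ge t_1$, the only possible maximizing neurons are $(f_t)_+$ and $-(-f_t)_+$. Thus

$$\psi_t=\tfrac12(f_t+s_2|f_t|),\qquad s_2\in[-1,1]\qquad(t\ge t_1), \tag{11}$$

where $s_2=\operatorname{sign}\langle\rho_t,|f_t|\rangle_n$ unless that correlation is zero.

At all times $\beta_t=O(\varepsilon)$. For $t\ge t_1$ we have $\alpha_t=(1-b)A+O(\varepsilon)$ and $\alpha_t'=A/2+O(\varepsilon)$, so $\beta_t=2b+O(\varepsilon^2)$.

**Step 3: the first constraint.** Let $\mu$ and $\chi$ be the half-sum and half-difference of $d$ at the two anchors. Define

$$\xi=(d|_I-2\mu)/\varepsilon,\qquad\zeta_t=\mathcal P\xi_t.$$

Adding a multiple of $U$ to $f$ changes neither $\chi$ nor $\xi$. Initially $\chi=0$ and $\xi=\zeta^\circ$.

The quantity $S_1=\langle\rho_t,U\rangle_\nu$ starts at zero. Since $\dot f=s_1U+O(\varepsilon)$,

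$$\dot S_1=-s_1\,\mathbb E_\nu[W(f)U^2]+O(\varepsilon).$$

The expectation is bounded away from zero, and $s_1=\operatorname{sign}S_1$ whenever $|S_1|>C\lambda^6$. Each step changes $S_1$ by $O(\lambda^6)$. Hence $S_1=O(\lambda^6)$ throughout. Expanding $S_1$ at $f^*$ gives

$$(1-p-\tau)W(m)\,\mu=-2\tau\,(\mathbf 1,d|_I)+O(\varepsilon^2). \tag{12}$$

In particular, $\mu=O(\tau\varepsilon)$.

**Step 4: the second constraint.** Before time $t_1$ we have $\dot\xi=O(1)$ and $\dot\chi=O(\varepsilon)$. On the readouts, $\dot f=-f+O(\tau\varepsilon)$. Therefore, up to and including time $t_1$,

$$\xi=\zeta^\circ+O(\tau),\qquad\chi=O(\tau\varepsilon),\qquad f=O(\tau^2\varepsilon)\ \text{on the readouts}.$$

From time $t_1$ on, equations (3), (10) and (11) give, on the anchors and probes,

$$\dot f=-d+s_1U+\varepsilon\bar g+bs_2|f^*|+O(\varepsilon^2),$$

where $\bar g$ is taken to be zero on the anchors. Consequently,

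$$\dot\chi=-\chi+O(\varepsilon^2),\qquad\dot\xi=-\xi+\bar g+s_2u/c_*+O(\varepsilon). \tag{13}$$

On the readouts,

$$|f_{t+1}|\le(1-\eta_t/2)|f_t|+2\eta_t\lambda^6. \tag{14}$$

Thus the bounds on $\chi$ and on the readouts persist.

At a correctly classified point, the derivative of $\rho(f)|f|$ with respect to $f$ is $-W(f)\,\omega(|f|)$. Also $\langle\rho^*,|f^*|\rangle_\nu=0$. Using $\omega(m)=\gamma$ and then (12), we obtain

$$\begin{aligned}S_2:=\langle\rho_t,|f_t|\rangle_\nu&=-(1-p-\tau)W(m)\gamma\mu-\tau\big(\omega(|f^*|),d|_I\big)+O(\tau^2\varepsilon)\\&=-\tau\varepsilon\big[(w,\xi)+O(\tau)\big].\end{aligned} \tag{15}$$

Hence $s_2=-\operatorname{sign}(w,\xi)$ whenever $|(w,\xi)|>C\tau$. In that case (5) and (13) show that $(w,\xi)$ moves toward zero, in steps of size $O(\lambda^6)$. It is $O(\tau)$ at time $t_1$, so it remains $O(\tau)$.

Both $u$ and $\bar g$ lie in $Z+\mathbb Rw$. By (13), the component of $\xi$ orthogonal to this space also remains $O(\tau)$. We conclude that

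$$d|_I=\varepsilon(\zeta_t+O(\tau)),\qquad d=O(\tau\varepsilon)\text{ off }I,\qquad S_2=O(\tau^2\varepsilon). \tag{16}$$

The first two estimates also hold before $t_1$, when $|\zeta_t|<R$. Whenever $|\zeta_t|\le R$, they give

$$\|d_{t+1}\|_\infty\le(C_0-1+O(\tau))\,\varepsilon.$$

For small $\tau$, this closes the induction for (7).

**Step 5: proof of (a).** Put $A_t=\langle\rho_t,f^*\rangle_\nu$. On the probes, $\rho_t=W(f^*)(\tilde\rho-d)+O(\varepsilon^2)$. We also have $(\tilde\rho,g^j)=0$ and $(\zeta_t,w_0)=0$. Together with (16), these give

$$\begin{aligned}\langle\rho_t,h_j\rangle_n&=(1-b)A_t+\tau\varepsilon^2\big[-\Psi(\zeta^j)-(\zeta_t,g^j)+O(\tau)\big]\\&=(1-b)A_t+\tau\varepsilon^2\big[\Psi(\zeta_t)-\Psi(\zeta_t-\zeta^j)+O(\tau)\big].\end{aligned} \tag{17}$$

The form $\Psi$ is positive definite. So every maximizing $j$ has $|\zeta^j-\zeta_t|=O(\sqrt\tau)$; the input branch looks up a net point close to the current state.

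Applying $\mathcal P$ to (13) removes the term in $s_2$:

$$\dot\zeta_t=-\zeta_t+\mathcal P\bar g+O(\varepsilon),\qquad\mathcal Pg^j=\zeta^j-M\zeta^j+aG(\zeta^j).$$

Uniform continuity of $G$ on the ball proves (a) for small $\tau$.

**Step 6: proof of (b).** Let $D=\langle\rho_t,d\rangle_\nu$, which is $O(\tau\varepsilon)$. The bound $S_1=O(\lambda^6)$ and equations (11), (16) and (17) give

$$\alpha_t=(1-b)A_t+\tau\varepsilon^2\Psi(\zeta_t)+O(\tau^2\varepsilon^2),\qquad\alpha_t'=\tfrac12(A_t+D)+O(\tau^2\varepsilon).$$

Since $\lambda^2=4b(1-b)$, it follows that

$$\beta_t\alpha_t'=\lambda^2(\alpha_t')^2/\alpha_t=bA_t+2bD+O(\tau^2\varepsilon^2).$$

Expanding one step of the risk yields

$$\tau\varepsilon^2\dot\ell=\alpha_t+\beta_t\alpha_t'-A_t-D+O(\lambda^6)=\tau\varepsilon^2\Psi(\zeta_t)-(1-2b)D+O(\tau^2\varepsilon^2).$$

Expanding $\mathcal L(f^*)$ at $f_t$ and using (16) yields

$$\tau\varepsilon^2\ell=D+\tau\varepsilon^2\big(\tfrac12|\zeta_t|^2+O(\tau)\big).$$

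Eliminating $D$, we find

$$\dot\ell=-(1-2b)\ell+\tfrac12(\zeta_t,M\zeta_t)+O(\tau).$$

Hence $\ell=O(1)$ for large $t$. The term $2b\ell$ is then $O(\tau)$, which proves (b).

**Step 7: proof of (c).** By (14), $|f_t|\le5\lambda^6$ on the readouts for large $t$. At a point of pair $q$, set

$$z_t=y\Big(\frac{f_t}{\lambda^6}-\frac{\mu_t}{(1-b)m}\Big)=\frac{yf_t}{\lambda^6}+O(\tau\varepsilon).$$

Since $\dot\mu=s_1(1-b)m+O(\varepsilon)$, the terms in $s_1$ cancel in $\dot z$. Thus $\dot z+z$ is within $O(\varepsilon)$ of a convex combination of the selected values $G_q(\zeta^j)$. Step 5 and uniform continuity give the first claim. The second follows from (7) and $m>1$. ∎

### C Proof of Theorem 2

**A periodic orbit with prescribed energy.** The mean of $r$ can be absorbed into $\bar L$, so assume that it is zero. Approximate $r$ within $\delta/4$ by a real mean-zero trigonometric polynomial $\tilde r$ of period $P$ whose first harmonic is nonzero. Let $N$ be its degree, and put $k=2N$ and $\Omega=2\pi/P$.

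For $0<|j|\le N$, let $v_j=(\mathrm ij\Omega+M)^{-1}a$. These $k$ vectors form a Cauchy matrix, so they are linearly independent. Also $\operatorname{Re}(a^\top v_j)>0$. We can therefore choose conjugate-symmetric coefficients $c_j$ so that the real functions

$$\Gamma_1(\theta)=\sum_jc_je^{\mathrm ij\Omega\theta}v_j,\qquad g_1(\theta)=\sum_jc_je^{\mathrm ij\Omega\theta}$$

satisfy $a^\top\Gamma_1=-(\tilde r+\tilde r')$. They also satisfy $\Gamma_1'=-M\Gamma_1+ag_1$. Since $c_1\ne0$, the function $e^{\mathrm i\Omega\theta}$ is a linear function of $\Gamma_1(\theta)$. Hence $\Gamma_1$ is a smooth embedding of the circle $\mathbb R/P\mathbb Z$.

For a small $\varsigma>0$, put $\Gamma=M^{-1}a+\varsigma\Gamma_1$ and $g=1+\varsigma g_1$. Then

$$\Gamma'=-M\Gamma+ag,\qquad\tfrac12(\Gamma,M\Gamma)=e_0-\varsigma(\tilde r+\tilde r')+O(\varsigma^2),$$

where $e_0=\frac12a^\top M^{-1}a$. The periodic solution of $\Phi+\Phi'=\frac12(\Gamma,M\Gamma)$ is therefore $\Phi=e_0-\varsigma\tilde r+O(\varsigma^2)$. Fix $\varsigma$ so that this last error is at most $\varsigma\delta/4$.

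**Readouts.** Choose $p\in(0,p(\gamma))$ and $Q$ with $p(\gamma)-p+2p/Q\le\delta$. Put $\bar E=pE/p(\gamma)$, and take a smooth periodic $\tilde E$ within $p/(4Q)$ of $\bar E$. Define

$$\Phi_q=c'\,(qp/Q-\tilde E),\qquad q=1,\dots,Q,$$

with $c'>0$ small enough that $|\Phi_q+\Phi_q'|\le1$.

On a thin closed tube around $\Gamma$, the parameter $\theta(\zeta)$ of the nearest point of $\Gamma$ is smooth. On this tube set

$$G(\zeta)=g(\theta(\zeta)),\qquad G_q(\zeta)=(\Phi_q+\Phi_q')(\theta(\zeta)).$$

Extend these functions continuously, keeping $|G_q|\le1$. Apply Proposition 1 with $\zeta^\circ=\Gamma(0)$, a ball containing the tube, and a small accuracy $\delta'$. Take $\lambda_0\le\min\{\tau,\delta'\}$. Constants below do not depend on $\delta'$ or $\lambda$.

**The run stays near the orbit.** While $\zeta_t$ is in the tube, write $\zeta_t=\Gamma(\theta_t)+\Delta_t$, with $\theta_t=\theta(\zeta_t)$ lifted to $\mathbb R$. Part (a) gives $\dot\zeta_t=\Gamma'(\theta_t)-M\Delta_t+O(\delta')$. Therefore

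$$|\Delta_{t+1}|\le|\zeta_{t+1}-\Gamma(\theta_t+\eta_t)|\le(1-2\eta_t)|\Delta_t|+O(\delta')\eta_t.$$

Thus $\Delta_t=O(\delta')$ for all $t\ge t_1$, and the run never leaves the tube. Since $\nabla\theta\cdot\Gamma'=1$ on the orbit, we also get $\dot\theta_t=1+O(\delta')$.

By (b), the difference $x_t=\ell_t-\Phi(\theta_t)$ eventually satisfies $\dot x_t=-x_t+O(\delta')$. Hence $x_t=O(\delta')$ for large $t$. The same argument with (c) gives $yf_t/\lambda^6=\Phi_q(\theta_t)+O(\delta')$ on readout pair $q$.

**Risk.** We have $\mathcal L_n(f_t)=\mathcal L(f^*)-\tau\varepsilon^2\ell_t+O(\lambda^6)$ and $\varepsilon^2=c_*^2\lambda^4(1+O(\lambda^2))/16$. Set

$$\bar L=\mathcal L(f^*)-\tau\varepsilon^2e_0,\qquad c_0=\tau c_*^2\varsigma/16.$$

The risk claim follows by taking $\delta'$ small and then $\lambda_0$ small.

**Error.** For small $\delta'$ and large $t$, the number $yf_t/(c'\lambda^6)$ on pair $q$ is within $p/(2Q)$ of $qp/Q-\bar E(\theta_t)$. Put $\vartheta=c'\lambda^6p/(4Q)$.

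Pair $q$ then has margin above $\vartheta$ if $qp/Q\ge\bar E(\theta_t)+p/Q$. It has margin below $-\vartheta$ if $qp/Q\le\bar E(\theta_t)-p/Q$. Each pair has mass $p/Q$, and all anchors and probes have margin above $\vartheta$. Hence

$$\bar E(\theta_t)-\frac{2p}Q\le\nu(yf_t<-\vartheta)\le\nu(yf_t\le\vartheta)\le\frac pQ\Big\lceil\frac{Q\bar E(\theta_t)}p\Big\rceil .$$

This proves both error claims. ∎

### D Proof of Theorem 3

The vectors $(-M)^ja$ for $0\le j<k$ form a Vandermonde basis. Choose $c\in\mathbb R^k$ with $c^\top(-M)^ja=0$ for $j<k-1$ and $c^\top(-M)^{k-1}a=1$. Let $S$ have rows $c^\top(-M)^j$ for $0\le j<k$. The product of $S$ with this basis is anti-triangular with unit anti-diagonal, so $S$ is invertible. This is the usual passage to controllable canonical form.

Set $G(\zeta)=F(S\zeta)-c^\top(-M)^k\zeta$. Then

$$S\big(-M\zeta+aG(\zeta)\big)=V(S\zeta).$$

Apply Proposition 1 with $\zeta^\circ=S^{-1}\mathbf z^\circ$, radius $\|S^{-1}\|R$, accuracy $\delta/\|S\|$, mass $p=p(\gamma)/2$, and a single readout function $G_1=0$. Part (a) gives the claim for $\mathbf z_t=S\zeta_t$. ∎
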